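\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\sS}{\mathsf{S}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\Born}[1]{\left\langle #1\right\rangle_{\mathrm B}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thrm]{Definition}
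\newtheorem{remark}[thrm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Nichols--Wootters entropies and the capacities\\ of all isotropic efficient measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much classical information survives a quantum measurement on $\bbC^d$ that is isotropic and
efficient, that is, has no preferred basis and has one Kraus operator per outcome. If the receiver keeps the outcome and
the residual state, the classical capacity at a prescribed average input is always an affine combination of the $d$
Nichols--Wootters entropies. The capacity functions that occur form exactly a simplex: on every ensemble, such a
measurement retains the same Holevo information as a Haar-random projection whose rank has a uniquely determined
distribution. Within each class of equivalent measurements, the projections preserve the most entanglement of a
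maximally entangled input. Continuous isotropic monitoring for time $t$ has capacity $\cR_{1-e^{-t}}$, which gives a physical
meaning to the dimension-independent family $\cR_\alpha$ of Nichols and Wootters. The reason is that entropy minus
subentropy is a sum of $d-1$ spherical functions, and their averages are only rescaled by these measurements. These functions
also determine the spectrum of a state. As applications, we find the Born average of entropy minus subentropy after any
number of independent repetitions, the rate and prefactor of entropy decay outside an explicit degenerate class, and a Page
formula for the Scrooge ensemble of a product state.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Which functions of a state can be the communication capacity left after a measurement with no preferred basis? We settle
this for efficient measurements in finite dimension, with the outcome and the residual state both given to the receiver.
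Such a measurement may be unsharp, repeated or continuous in time, and the spectrum of its effects may have any
distribution. The measurements thus form an infinite-dimensional family. Their capacity functions form a
simplex of dimension $d-1$, whose affine hull is that of the Nichols--Wootters entropies.

Jozsa, Robb and Wootters~\cite{JRW} showed that measuring a pure-state ensemble with mean $\rho$ in a random basis
yields the subentropy $\sQ(\rho)$. If nothing is measured, the Holevo information is the von Neumann entropy $\sS(\rho)$. Nichols and
Wootters~\cite{NW} joined these quantities by a chain $\sS=\sS_1\geqslant\cdots\geqslant\sS_d=\sQ$ of contour integrals. They
singled out binomial averages $\cR_\alpha$ of the chain, which do not depend on the ambient dimension, and asked
whether $\sS_k$ or $\cR_\alpha$ has a physical meaning~\cite[Section 7]{NW}.

Zhang, Zhang and Ma~\cite{ZZM} recently proved that every $\sS_k$ is subadditive in a common ambient dimension. The case of
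subentropy, conjectured in~\cite{Datta}, was proved independently by Patil~\cite{Patil} and sharpened in~\cite{ZZM2}. The
method of~\cite{ZZM} expresses $\sS_k$ through entropies of Haar-random compressions. It also produces a detector with
capacity $\sS_k(\rho)$: cut a random ordered basis at $k-1$ uniformly chosen places and measure the resulting
blocks~\cite[Theorem 4.1]{ZZM}. The law of the cuts matches the coefficients of the compression formula. This leaves open
whether the family has anything to do with measurements that were not designed to produce it.

Our first result shows that it governs every isotropic efficient measurement. We write
\[
\sS-\sQ=\phi_1+\frac{\phi_2}{2}+\cdots+\frac{\phi_{d-1}}{d-1},
\]
where the \emph{modes} $\phi_j$ span the differences of the Nichols--Wootters entropies. On average, such a measurement
multiplies $\phi_j$ by a number $\theta_j$ that does not depend on the state. Its capacity is $\sQ+\sum_j\theta_j\phi_j/j$,
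and the numbers $\theta_j$ multiply when independent measurements are performed in succession. Continuous monitoring of
all observables for time $t$ has $\theta_j=e^{-jt}$, and its capacity is exactly $\cR_{1-e^{-t}}$.

The second result says which multipliers occur. To each state we attach a probability distribution on the ranks
$1,\ldots,d$. It determines the spectrum, and its mean logarithm is at least the entropy. It follows that an isotropic
efficient measurement retains the same Holevo information as a Haar projection of random rank, and preserves no more
entanglement of a maximally entangled input than that projection does. It also follows that an inequality
$c_0+\sum_kc_k\sS_k\geqslant0$ with $c_1+\cdots+c_d\leqslant0$ needs to be checked on only $d$ states.

The modes have two further uses. The first concerns purification by random measurements, studied in~\cite{FHH,BSC}.
For continuous isotropic monitoring, Gerbino \emph{et al.}~\cite{Gerbino} found the joint eigenvalue law from a maximally
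mixed start and analysed the entropy at long times. De Luca \emph{et al.}~\cite{DeLuca} treated the Born-averaged entropy in a
large-dimension scaling limit by replicas. Bompais \emph{et al.}~\cite{Bompais} proved exponential upper bounds without assuming isotropy.
For any isotropic efficient measurement, any finite dimension and any initial state, we show that the average of $\sS-\sQ$
after $n$ independent repetitions is a sum of $d-1$ exponentials. We deduce the exact asymptotics of the average entropy, unless every
effect is scalar or of rank one. The second use is an extension of Page's formula~\cite{Page,FK} from the Haar ensemble to
the Scrooge ensemble of an arbitrary product state.

Two ingredients come from earlier work. The modes turn out to be spherical functions on the cone of positive matrices, and
their product formula is the classical functional equation of such functions~\cite[Chapter IV]{Helgason}, familiar from
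products of random matrices~\cite{KK}. To recognize them we use the compression identity of~\cite{ZZM}, applied to $1/x$
instead of $-x\log x$. The coding argument is also adapted from~\cite{ZZM}.

Section~\ref{sec:prelim} defines the modes and the detectors. Section~\ref{sec:main} states the main results and
Section~\ref{sec:app} the applications. The proofs are in Section~\ref{sec:proofs}, with the coding argument and two scalar
computations deferred to the appendices. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and known representations}

Fix $d\geqslant2$ and let $\rD(\bbC^d)$ be the set of density matrices. We use natural logarithms and write
$\eta(x)=-x\log x$, $H_\ell=\sum_{j=1}^\ell1/j$ and $x_+=\max(x,0)$. Euler's constant is $\gamma$, and $\ee_k$ is the $k$-th elementary
symmetric polynomial. Integrals over unitaries $U$, unit vectors $v$ and isometries
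$V\in\St(d,\ell)=\{V\in M_{d,\ell}(\bbC):V^\dagger V=\I\}$ refer to the invariant probability measures. A state is \emph{flat} if
its nonzero eigenvalues are equal, and $u_\ell$ denotes a flat state of rank $\ell$.

Let $X\geqslant0$ act on $\bbC^d$, with eigenvalues $\lambda_1,\ldots,\lambda_d$ and trace $\kappa>0$. Its Nichols--Wootters
entropies are given by~\cite[Appendix A.6]{ZZM}
\begin{equation}\label{eq:Sk}
\sS_k(X)=\int_0^\infty\left[\frac dk\left(1-\binom dk^{-1}\ee_k\Big(\frac t{t+\lambda_1},\ldots,\frac t{t+\lambda_d}\Big)\right)
-\frac\kappa{\kappa+t}\right]\dif t+\eta(\kappa)
\end{equation}
for $1\leqslant k\leqslant d$, with $\sS_k(0)=0$. They are continuous, are nonnegative on states, vanish on pure states, and satisfy
$\sS_k(cX)=c\sS_k(X)+\eta(c)\Tr X$. The endpoints are $\sS_1(X)=\sS(X)=\Tr\eta(X)$ and
\begin{equation}\label{eq:Q}
\sS_d(X)=\sQ(X)=d\int\eta(v^\dagger Xv)\dif v-(H_d-1)\Tr X=\bbE\,\eta(g^\dagger Xg)+(1-\gamma)\Tr X,
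\end{equation}
where $g$ is a standard complex Gaussian vector~\cite{JRW,ZZM}. The dimension-independent family of~\cite[Eq.~(45)]{NW} is
\begin{equation}\label{eq:Ralpha}
\cR_\alpha=\sum_{k=1}^d\binom{d-1}{k-1}\alpha^{k-1}(1-\alpha)^{d-k}\sS_k,\qquad0\leqslant\alpha\leqslant1.
\end{equation}

We also need the compression identity of~\cite[Sections 2.4 and 5.1.1]{ZZM}. Let $2\leqslant k\leqslant d$, let $f$ be
continuous on $[0,\|X\|]$, and let $T$ be a uniformly distributed probability vector of length $k$. Then
\begin{equation}\label{eq:compression}
\sum_{|\mathcal I|=k}\bbE f(\langle T,\lambda_{\mathcal I}\rangle)
=\sum_{\ell=1}^{d-k+1}\binom{d-\ell-1}{k-2}\int_{\St(d,\ell)}\Tr f(V^\dagger XV)\dif V,
\end{equation}
where $\mathcal I$ runs over the $k$-subsets of $\{1,\ldots,d\}$.

\subsection{The modes of the family}

For $t>0$, let $N_t$ be the number of successes in $d$ independent trials with success probabilities
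$\lambda_i/(t+\lambda_i)$. Equivalently,
\begin{equation}\label{eq:lawN}
\Pr\{N_{1/s}=m\}=\frac{\ee_m(\lambda)s^m}{A(s)},\qquad A(s):=\det(\I+sX).
\end{equation}

\begin{definition}[Modes]
For $X\geqslant0$, put $\phi_0(X)=\Tr X$ and
\begin{equation}\label{eq:phi}
\phi_j(X)=j\int_0^\infty\Pr\{N_t>j\}\dif t,\qquad j\geqslant1.
\end{equation}
\end{definition}

The integrand is at most $\min(1,\ee_2(\lambda)/t^2)$, so $\phi_j$ is finite and continuous. It is homogeneous of degree one,
depends only on the nonzero eigenvalues, and is positive exactly when the rank exceeds $j$. For a projection of rank $\ell$,
a beta integral gives $\int_0^\infty\Pr\{N_t=m\}\dif t=\ell/(m(m-1))$ for $2\leqslant m\leqslant\ell$. Hence
\begin{equation}\label{eq:phiflat}
\phi_j(u_\ell)=(1-j/\ell)_+.
\end{equation}

The symmetric polynomial in \eqref{eq:Sk} equals $\bbE\binom{d-N_t}k$, and Pascal's rule gives
$\binom dk-\binom{d-N}k=\sum_{j=0}^{N-1}\binom{d-1-j}{k-1}$. Subtracting the case $k=d$ of \eqref{eq:Sk} therefore yields
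\begin{equation}\label{eq:Skmodes}
\sS_k=\sQ+\sum_{j=1}^{d-k}\frac{\binom{d-1-j}{k-1}}{\binom{d-1}{k-1}}\,\frac{\phi_j}j,
\qquad\text{in particular}\qquad
\sS=\sQ+\sum_{j=1}^{d-1}\frac{\phi_j}j,
\end{equation}
on the whole positive cone. This system is triangular, so $\phi_1,\ldots,\phi_{d-1}$ span the same space as the
differences $\sS_k-\sQ$. By \eqref{eq:phiflat} they are linearly independent on $\rD(\bbC^d)$.

\subsection{Isotropic detectors}

\begin{definition}[Isotropic detector]
A \emph{detector} is a random $d\times d$ matrix $K$ whose \emph{effect} $M=K^\dagger K$ satisfies $\bbE M=\I$. It is
\emph{isotropic} if $U^\dagger MU$ has the same law as $M$ for every unitary $U$.
\end{definition}

The outcomes are the points of the underlying probability space. On input $\rho$ they occur with density
$\Tr K\rho K^\dagger$, and the receiver obtains the outcome together with the residual state $K\rho K^\dagger/\Tr K\rho K^\dagger$.
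Detectors are thus efficient by definition. We write $\bbE$ for the reference probability and $\Born{\cdot}$ for the average
with this Born density. Applying $K_1$ and then an independent detector $K_2$ gives the \emph{cascade} $K_2K_1$.

A finite instrument with Kraus operators $L_1,\ldots,L_n$, placed in a Haar-random orientation $U$, is the isotropic detector
$\sqrt nL_xU$ with $x$ uniform. The \emph{Haar projection of rank $\ell$} is the detector $\Pi_\ell=\sqrt{d/\ell}\,VV^\dagger$
with $V$ uniform in $\St(d,\ell)$.

The Holevo information that $K$ retains from a finite ensemble $\mathcal E=\{p_a,\rho_a\}$ with mean $\bar\rho$ is
\begin{equation}\label{eq:chi}
\chi_K(\mathcal E)=\bbE\Big[\sS(K\bar\rho K^\dagger)-\sum_ap_a\sS(K\rho_aK^\dagger)\Big].
\end{equation}
The capacity $C_\rho(K)$ at prescribed mean $\rho$ is defined as in~\cite[Section 4]{ZZM}. A code for $n$ independent uses
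has equiprobable messages, arbitrary codewords in $\rD((\bbC^d)^{\otimes n})$, and a collective decoder that depends measurably on
the outcomes. Let $\tau_n$ be the one-site marginal of the codewords, averaged over sites and messages. Then $C_\rho(K)$ is the
supremum of the rates attainable with average error tending to zero and $\tau_n\to\rho$.

\begin{remark}[Normalization]\label{rem:norm}
One may multiply the reference probability by $\Tr M/d$ and replace $K$ by $\sqrt{d/\Tr M}\,K$. This preserves isotropy, the
Born law and the residual states. It also preserves the expectation of every function that is homogeneous of degree two in
$K$, such as the bracket in \eqref{eq:chi}. We may therefore assume $\Tr M=d$ when convenient.
\end{remark}

\section{Main results}\label{sec:main}

We first compute the capacity of an arbitrary isotropic detector and specialize the formula to continuous monitoring. We then
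introduce the rank distribution of a state and use it to describe all capacity functions.

\subsection{The capacity of an isotropic detector}

The \emph{multipliers} of an isotropic detector are
\begin{equation}\label{eq:theta}
\theta_j(K)=\frac{\bbE\,\phi_j(M)}{d-j},\qquad0\leqslant j\leqslant d-1,
\end{equation}
so that $\theta_0=1$.

\begin{thrm}[Diagonalization]\label{th:modes}
For every isotropic detector $K$, every $X\geqslant0$ and $0\leqslant j\leqslant d-1$,
\begin{equation}\label{eq:eigen}
\bbE\,\phi_j(KXK^\dagger)=\theta_j(K)\phi_j(X).
\end{equation}
A cascade of independent isotropic detectors is isotropic, and $\theta_j(K_2K_1)=\theta_j(K_2)\theta_j(K_1)$.
\end{thrm}

\begin{thrm}[Capacity formula]\label{th:capacity}
Let $K$ be an isotropic detector with multipliers $\theta_j$, and put
\begin{equation}\label{eq:FK}
\sF_K=\sQ+\sum_{j=1}^{d-1}\theta_j\frac{\phi_j}j.
\end{equation}
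\begin{enumerate}[(i)]
\item Every finite ensemble of pure or mixed states satisfies $\chi_K(\mathcal E)=\sF_K(\bar\rho)-\sum_ap_a\sF_K(\rho_a)$.
\item For every $\rho\in\rD(\bbC^d)$, the capacity is $C_\rho(K)=\sF_K(\rho)$.
\item The function $\sF_K$ is the affine combination
\begin{equation}\label{eq:ck}
\sF_K=\sum_{k=1}^dc_k\sS_k,\qquad c_k=\binom{d-1}{k-1}\sum_{i=0}^{k-1}(-1)^i\binom{k-1}i\theta_{d-k+i},\qquad\sum_{k=1}^dc_k=1.
\end{equation}
\end{enumerate}
\end{thrm}

If $K$ is not isotropic, the theorem applies to $KU$ with an independent Haar unitary $U$. It then gives the average of
$\chi_K$ over all rotations of the ensemble.

\paragraph{Exact examples.}
By \eqref{eq:phiflat}, a randomly oriented projective measurement with ranks $m_1,\ldots,m_n$ has
\[
\theta_j=\frac1{d-j}\sum_{x=1}^n(m_x-j)_+.
\]
Suppose the ranks come from cutting a row of $d$ basis vectors. Then $\theta_j$ is the fraction of the $d-j$ runs of $j$
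consecutive gaps that contain no cut. For $k-1$ uniformly chosen cuts its mean is $\binom{d-1-j}{k-1}/\binom{d-1}{k-1}$, and
\eqref{eq:Skmodes} returns the capacity $\sS_k$ found in~\cite{ZZM}. The Haar projection $\Pi_\ell$ has capacity
\begin{equation}\label{eq:Pl}
\sP_\ell=\sQ+\sum_{j=1}^{\ell-1}\frac{d(\ell-j)}{\ell(d-j)}\,\frac{\phi_j}j.
\end{equation}
For $d=3$ this gives $\sP_2=\frac32\sS_2-\frac12\sS_3$, so the coefficients $c_k$ can be negative.

\subsection{Continuous monitoring and the family $\cR_\alpha$}

Let $B_t$ be standard Brownian motion in the space of Hermitian $d\times d$ matrices with the Hilbert--Schmidt inner product.
Simultaneous weak measurement of an orthonormal basis of observables is described by the linear stochastic Schr\"odinger
equation~\cite{BG}
\begin{equation}\label{eq:sde}
\mathrm dK_t=\Big(\frac12\,\mathrm dB_t-\frac d8\,\mathrm dt\Big)K_t,\qquad K_0=\I.
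\end{equation}
The outcome is the path of $B$ up to time $t$. This is the perfect-measurement model of~\cite{Gerbino}; our time is $4\Gamma/d$
times theirs, where $\Gamma$ is their measurement rate.

\begin{thrm}[Capacity of continuous monitoring]\label{th:monitor}
For every $t\geqslant0$, the solution $K_t$ of \eqref{eq:sde} is an isotropic detector with $\theta_j(K_t)=e^{-jt}$.
Consequently, for every $\rho\in\rD(\bbC^d)$,
\[
C_\rho(K_t)=\cR_\alpha(\rho),\qquad\alpha=1-e^{-t}.
\]
\end{thrm}

\subsection{The rank distribution of a state}

For $X\geqslant0$ and $1\leqslant\ell\leqslant d$, define
\begin{equation}\label{eq:w}
w_\ell(X)=\ell\big(\phi_{\ell-1}(X)-2\phi_\ell(X)+\phi_{\ell+1}(X)\big).
\end{equation}
Since $\phi_d=\phi_{d+1}=0$, two summations invert this relation:
\begin{equation}\label{eq:mixture}
\phi_j(X)=\sum_{\ell=1}^dw_\ell(X)(1-j/\ell)_+=\sum_{\ell=1}^dw_\ell(X)\phi_j(u_\ell),\qquad j\geqslant0.
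\end{equation}

\begin{thrm}[Rank distribution]\label{th:rank}
Let $\rho\in\rD(\bbC^d)$ have rank $r$.
\begin{enumerate}[(i)]
\item The vector $w(\rho)$ is a probability distribution on $\{1,\ldots,r\}$. If $\rho$ is flat, it is the point mass at $r$.
Otherwise $w_1(\rho),\ldots,w_r(\rho)$ are all positive.
\item The entropy satisfies
\begin{equation}\label{eq:logrank}
\sS(\rho)\leqslant\sum_{\ell=1}^dw_\ell(\rho)\log\ell,
\end{equation}
with equality exactly when $\rho$ is flat.
\item The vector $w(\rho)$ determines the spectrum of $\rho$. Equivalently, the $d-1$ differences $\sS_k(\rho)-\sQ(\rho)$
determine it.
\end{enumerate}
\end{thrm}

\begin{cor}[Linear inequalities within the family]\label{cor:linear}
Let $c_0,c_1,\ldots,c_d$ be real numbers with $c_1+\cdots+c_d\leqslant0$. The inequality $c_0+\sum_{k=1}^dc_k\sS_k\geqslant0$ holds
on $\rD(\bbC^d)$ if and only if it holds at $u_1,\ldots,u_d$. In particular, two isotropic detectors satisfy
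$C_\rho(K)\geqslant C_\rho(K')$ for all $\rho$ if and only if they do so at these flat states.
\end{cor}

\subsection{Classification of the capacity functions}

For an isotropic detector put $w_\ell(K)=\bbE\,w_\ell(M)/d$. Let
\[
\sE(K)=\bbE\Big[\frac{\Tr M}d\,\sS\Big(\frac M{\Tr M}\Big)\Big]
\]
be the Born average of the entanglement entropy left after $K$ acts on one half of a maximally entangled state of
$\bbC^d\otimes\bbC^d$.

\begin{thrm}[Reduction to projections of random rank]\label{th:class}
Let $K$ be an isotropic detector.
\begin{enumerate}[(i)]
\item The vector $w(K)$ is the unique probability distribution on $\{1,\ldots,d\}$ such that
\[
\chi_K(\mathcal E)=\sum_{\ell=1}^dw_\ell(K)\,\chi_{\Pi_\ell}(\mathcal E)\qquad\text{for every finite ensemble }\mathcal E.
\]
Every distribution occurs. Hence the capacity functions of isotropic detectors form exactly the simplex with vertices
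$\sP_1=\sQ,\sP_2,\ldots,\sP_d=\sS$. Its affine hull is that of $\sS_1,\ldots,\sS_d$.
\item We have $\sE(K)\leqslant\sum_\ell w_\ell(K)\sE(\Pi_\ell)=\sum_\ell w_\ell(K)\log\ell$, with equality exactly when $M$ is almost
surely a multiple of a projection.
\end{enumerate}
\end{thrm}

For example, a weak measurement with invertible nonscalar effects has $w_1(K)>0$. It never lowers the rank of a state. Yet it
retains the same Holevo information as a device that, with positive probability, measures the system completely.

\section{Applications}\label{sec:app}

\paragraph{Purification by repeated measurement.}
Let $\rho_n$ be the residual state after $n$ independent copies of an isotropic detector have acted in succession on $\rho$. We
call the detector \emph{all-or-nothing} if almost surely $M$ is a multiple of the identity or has rank one. Put
\[
b_j=(j+1)\log(j+1)-2j\log j+(j-1)\log(j-1)=\frac1j+\frac1{6j^3}+\cdots,\qquad j\geqslant1.
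\]

\begin{thrm}[Purification law]\label{th:purify}
Let $K$ be an isotropic detector with multipliers $\theta_j$. For every $\rho\in\rD(\bbC^d)$ and $n\geqslant0$,
\begin{equation}\label{eq:sandwich}
\Born{\sS(\rho_n)-\sQ(\rho_n)}=\sum_{j=1}^{d-1}\frac{\phi_j(\rho)}j\theta_j^n
\ \leqslant\ \Born{\sS(\rho_n)}\ \leqslant\ \sum_{j=1}^{d-1}b_j\phi_j(\rho)\theta_j^n.
\end{equation}
The upper bound exceeds the lower one by at most $1-\gamma$, and by a factor of at most $2\log2$. If $K$ is not
all-or-nothing, then
\begin{equation}\label{eq:asymp}
\Born{\sS(\rho_n)}=(1+o(1))\,\phi_1(\rho)\,\theta_1^n\qquad(n\to\infty),
\end{equation}
uniformly over mixed states $\rho$, with $K$ and $d$ fixed.
\end{thrm}

The exception is necessary, because an all-or-nothing detector has $\Born{\sS(\rho_n)}=\sS(\rho)\theta_1^n$. For a random
projective measurement with $k<d$ nonzero projections, the decay factor is $\theta_1=(d-k)/(d-1)$, whatever their ranks. Under
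continuous monitoring, the identity in \eqref{eq:sandwich} becomes
\[
\Born{\sS(\rho_t)-\sQ(\rho_t)}=\cR_{1-e^{-t}}(\rho)-\sQ(\rho),
\]
and \eqref{eq:asymp}, applied to time steps of length one, gives $\Born{\sS(\rho_t)}\sim\phi_1(\rho)e^{-t}$. For a maximally
mixed qubit this is the leading term $\frac12e^{-t}$ of the expansion in~\cite[Eq.~(18)]{Gerbino}.

\paragraph{Entanglement in Scrooge ensembles.}
The Scrooge ensemble of a state $\omega$ has the least accessible information among pure-state ensembles with mean
$\omega$~\cite{JRW}. It assigns to a function $f$ the average $\bbE[\|z\|^2f(z/\|z\|)]$, where $z$ is a centered circular complex
Gaussian vector with covariance $\omega$; see also~\cite{MS}.

\begin{thrm}[Page formula for product states]\label{th:page}
Let $\rho$ and $\sigma$ be states on finite-dimensional systems $A$ and $B$. Draw $\psi$ from the Scrooge ensemble of
$\rho\otimes\sigma$, and let $\psi_A$ be its marginal. Then
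\begin{align}
\bbE_{\mathrm{Scr}}\,\sQ(\psi_A)&=\sQ(\rho)+\sQ(\sigma)-\sQ(\rho\otimes\sigma),\label{eq:pageQ}\\
\bbE_{\mathrm{Scr}}\,\sS(\psi_A)&=\sQ(\rho)+\sQ(\sigma)-\sQ(\rho\otimes\sigma)+\sum_{j\geqslant1}\frac{\phi_j(\rho)\phi_j(\sigma)}j.\label{eq:pageS}
\end{align}
\end{thrm}

The right side of \eqref{eq:pageQ} is the product gap that causes the failure of strong subadditivity in~\cite{ZZM}. For
$\rho=u_m$ and $\sigma=u_n$ with $m\leqslant n$, it equals $1+H_{mn}-H_m-H_n$, the Haar average found in~\cite{ZSP}. The last sum in
\eqref{eq:pageS} is then $H_m-1-\frac{m-1}{2n}$, and the total is Page's value $H_{mn}-H_n-\frac{m-1}{2n}$.

\section{Proofs of main results}\label{sec:proofs}

We start by identifying the modes as averages of Cholesky pivots. The results of Sections~\ref{sec:main}
and~\ref{sec:app} are then proved in the order in which they were stated.

\subsection{The modes as spherical functions}

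Let $\Delta_m(X)$ be the leading principal minor of order $m$, with $\Delta_0=1$. For $X>0$ the pivots are
$\pi_j(X)=\Delta_{j+1}(X)/\Delta_j(X)$. If $R$ is upper triangular, each leading block of $R^\dagger XR$ is the product of the
corresponding blocks of the three factors. Therefore
\begin{equation}\label{eq:triangular}
\Delta_m(R^\dagger XR)=\Delta_m(R^\dagger R)\,\Delta_m(X).
\end{equation}

\begin{lem}[Pivot formula]\label{lem:pivot}
For $X>0$ and $0\leqslant j\leqslant d-1$,
\[
\phi_j(X)=(d-j)\int\pi_j(U^\dagger XU)\dif U.
\]
\end{lem}

\begin{proof}
The case $j=0$ is immediate. For $j\geqslant1$, denote the right side by $\tilde\phi_j$. The Schur complement of the leading
$j\times j$ block of $U^\dagger XU$ is $(V^\dagger X^{-1}V)^{-1}$, where $V$ consists of the last $d-j$ columns of $U$. Its first
diagonal entry is $\pi_j(U^\dagger XU)$, and all its diagonal entries have the same law. Hence
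\[
\tilde\phi_j=\int_{\St(d,d-j)}\Tr(V^\dagger X^{-1}V)^{-1}\dif V.
\]
Apply \eqref{eq:compression} to $X^{-1}$, with a continuous $f$ that equals $1/x$ on the convex hull of the spectrum of $X^{-1}$.
Writing $\ell=d-j$, we obtain for $2\leqslant k\leqslant d$
\begin{equation}\label{eq:system}
\sum_{j=k-1}^{d-1}\binom{j-1}{k-2}\tilde\phi_j=\sum_{|\mathcal I|=k}\bbE\frac1{\langle T,\lambda_{\mathcal I}^{-1}\rangle}.
\end{equation}
A vector $\xi$ of $k$ independent unit exponentials has the law of $GT$, where $G$ is a Gamma$(k)$ variable independent of $T$.
Since $\bbE G^{-1}=1/(k-1)$,
\[
\bbE\frac1{\langle T,\lambda_{\mathcal I}^{-1}\rangle}
=(k-1)\int_0^\infty\bbE e^{-t\langle\xi,\lambda_{\mathcal I}^{-1}\rangle}\dif t
=(k-1)\int_0^\infty\prod_{i\in\mathcal I}\frac{\lambda_i}{t+\lambda_i}\dif t.
\]
The right side of \eqref{eq:system} is therefore $(k-1)\int_0^\infty\bbE\binom{N_t}k\dif t$. Now
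\[
(k-1)\binom Nk=(k-1)\sum_{j=k-1}^{N-1}\binom j{k-1}=\sum_{j=k-1}^{N-1}j\binom{j-1}{k-2}.
\]
By \eqref{eq:phi}, the numbers $\phi_j(X)$ also satisfy \eqref{eq:system}. That system is triangular with unit diagonal, so
$\tilde\phi_j=\phi_j(X)$.
\end{proof}

The mean trace of this Schur complement is known in numerical linear algebra as the error of a random Nystr\"om approximation.
Approximate expressions for its real analogue are given in~\cite{DLLM}.

\begin{lem}[Product formula]\label{lem:product}
For $M,X\geqslant0$ and $0\leqslant j\leqslant d-1$,
\[
\int\phi_j(M^{1/2}U^\dagger XUM^{1/2})\dif U=\frac{\phi_j(M)\phi_j(X)}{d-j}.
\]
\end{lem}

\begin{proof}
By continuity we may take $M,X>0$. For a unitary $W$, factor $M^{1/2}W=W'R$ with $W'$ unitary and $R$ upper triangular. Then
$R^\dagger R=W^\dagger MW$, and \eqref{eq:triangular} gives
\[
\pi_j(W^\dagger M^{1/2}U^\dagger XUM^{1/2}W)=\pi_j(W^\dagger MW)\,\pi_j\big((UW')^\dagger X(UW')\big).
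\]
Integrate first over $U$, which absorbs $W'$, and then over $W$. Lemma~\ref{lem:pivot} evaluates all three pivot averages.
\end{proof}

\subsection{The capacity formula}

\subsubsection{Proof of Theorem~\ref{th:modes}}

\begin{proof}
By polar decomposition, $KXK^\dagger$ has the spectrum of $M^{1/2}XM^{1/2}$. Isotropy allows us to replace $M$ by $UMU^\dagger$ with an
independent Haar unitary $U$. Thus every spectral function $f$ that is nonnegative or integrable satisfies
\begin{equation}\label{eq:twirl}
\bbE f(KXK^\dagger)=\bbE\int f(M^{1/2}U^\dagger XUM^{1/2})\dif U.
\end{equation}
Taking $f=\phi_j$ and using Lemma~\ref{lem:product} proves \eqref{eq:eigen}. The expectations are finite because $\phi_j(M)$ is at
most a constant times $\Tr M$.

The effect of the cascade is $K_1^\dagger M_2K_1$, which has mean $\I$. Condition on $K_1=WM_1^{1/2}$ and absorb the unitary $W$ into
$M_2$. The effect then has the law of $M_1^{1/2}M_2M_1^{1/2}$, which is invariant under conjugation. Finally, apply
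\eqref{eq:eigen} with $X=\I$ to the cascade, and also to $K_2$ and $K_1$ in turn. Since $\phi_j(\I)=d-j\neq0$, the multipliers
multiply.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:capacity}}

\begin{proof}
Assume $\Tr M=d$, as in Remark~\ref{rem:norm}, and let $\rho$ be a state. For a fixed unit vector $v$ and Haar $U$, the number
$v^\dagger M^{1/2}U^\dagger\rho UM^{1/2}v$ has the law of $(v^\dagger Mv)(y^\dagger\rho y)$, where $y$ is a uniform unit vector. The two
factors have averages $1$ and $1/d$ over $v$ and $y$. Since $\eta(ab)=a\eta(b)+b\eta(a)$, formula \eqref{eq:Q} gives
\[
\int\sQ(M^{1/2}U^\dagger\rho UM^{1/2})\dif U=\sQ(\rho)+\int\eta(v^\dagger Mv)\dif v.
\]
Put $h_K=\bbE\,\eta(v^\dagger Mv)$, which by isotropy does not depend on $v$. Then \eqref{eq:twirl} shows that
$\bbE\,\sQ(K\rho K^\dagger)=\sQ(\rho)+h_K$. Adding the modes by \eqref{eq:Skmodes} and \eqref{eq:eigen}, we find
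\begin{equation}\label{eq:output}
\bbE\,\sS(K\rho K^\dagger)=h_K+\sF_K(\rho).
\end{equation}
The constant cancels in \eqref{eq:chi}, which proves (i). Equation \eqref{eq:output} also shows that $\sF_K$ is concave. As $\sF_K$
vanishes on pure states, every pure-state ensemble with mean $\rho$ has $\chi_K=\sF_K(\rho)$. Appendix~\ref{app:coding} deduces
(ii) from these facts.

For (iii), give $\sQ$ the coefficient $\theta_0$ in \eqref{eq:FK}, and read the last assertion as $\sum_kc_k=\theta_0$. Both
assertions are then linear in $(\theta_0,\ldots,\theta_{d-1})\in\bbR^d$. It suffices to check them on the vectors
$\theta_j=(1-\alpha)^j$, which span $\bbR^d$. For these vectors $c_k=\binom{d-1}{k-1}\alpha^{k-1}(1-\alpha)^{d-k}$, and the $c_k$
sum to one. By \eqref{eq:Skmodes} and the binomial theorem,
\begin{equation}\label{eq:Rmodes}
\sum_{k=1}^dc_k\sS_k=\cR_\alpha=\sQ+\sum_{j=1}^{d-1}(1-\alpha)^j\frac{\phi_j}j,
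\end{equation}
as required.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:monitor}}

\begin{proof}
The solution of the linear equation \eqref{eq:sde} is invertible and has finite moments of all orders. The It\^o rule is
$\mathrm dB\,X\,\mathrm dB=(\Tr X)\I\dif t$, so $M_t=K_t^\dagger K_t$ satisfies
\[
\mathrm dM_t=K_t^\dagger\,\mathrm dB_t\,K_t.
\]
Hence $\bbE M_t=\I$. The process $U^\dagger K_tU$ solves \eqref{eq:sde} with the Brownian motion $U^\dagger B_tU$, which proves
isotropy.

Let $L$ consist of the first $m$ columns of $K_t$, and let $P_m=L(L^\dagger L)^{-1}L^\dagger$ be the projection onto their span, with
$P_0=0$. The leading block of $M_t$ is $L^\dagger L$, and its differential is $L^\dagger\,\mathrm dB\,L$. It\^o's formula gives
\[
\mathrm d\log\Delta_m(M_t)=\Tr(P_m\,\mathrm dB)-\frac12\Tr(P_m\,\mathrm dB\,P_m\,\mathrm dB)=\Tr(P_m\,\mathrm dB)-\frac{m^2}2\dif t.
\]
Since $P_{j+1}-P_j$ is a projection of rank one, $\beta_t=\int_0^t\Tr((P_{j+1}-P_j)\,\mathrm dB)$ is a standard real Brownian
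motion by L\'evy's characterization. Thus
\[
\pi_j(M_t)=\exp\big(\beta_t-(j+\tfrac12)t\big).
\]
Lemma~\ref{lem:pivot} and isotropy give $\theta_j(K_t)=\bbE\,\pi_j(M_t)=e^{-jt}$. The capacity now follows from
Theorem~\ref{th:capacity} and \eqref{eq:Rmodes}.
\end{proof}

\subsection{The rank distribution}

In this subsection $\lambda_1,\ldots,\lambda_r$ are the nonzero eigenvalues of $\rho$, $\ee_m=\ee_m(\lambda)$ and
$A(s)=\prod_i(1+s\lambda_i)$. By \eqref{eq:lawN},
\begin{equation}\label{eq:qm}
q_m:=\int_0^\infty\Pr\{N_t=m\}\dif t=\ee_m\int_0^\infty\frac{s^{m-2}}{A(s)}\dif s,\qquad2\leqslant m\leqslant r.
\end{equation}
We have $q_m=0$ for $m>r$, and $\phi_j=j\sum_{m>j}q_m$ for $j\geqslant1$. The last integral in \eqref{eq:qm} is the derivative of
$\sS$ with respect to $\ee_m$ studied by Jozsa and Mitchison~\cite{JM}.

\subsubsection{Proof of Theorem~\ref{th:rank}(i)}

\begin{proof}
The weights sum to one by \eqref{eq:mixture} with $j=0$, and the flat case follows from \eqref{eq:phiflat}. Assume that $\rho$ is
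not flat. By \eqref{eq:w}, $w_r=r\phi_{r-1}>0$ and $w_m=0$ for $m>r$. Fix $1\leqslant m<r$. Substituting the $q_m$ in
\eqref{eq:w} gives $w_1=1-2q_2$, and $w_m/m=(m-1)q_m-(m+1)q_{m+1}$ for $m\geqslant2$. In both cases
\begin{equation}\label{eq:wm}
\frac{w_m}m=\ee_m\int_0^\infty\frac{s^{m-1}A'(s)}{A(s)^2}\dif s-(m+1)\ee_{m+1}Z,\qquad Z:=\int_0^\infty\frac{s^{m-1}}{A(s)}\dif s<\infty.
\end{equation}
Here we integrated by parts for $m\geqslant2$ and used $\int_0^\infty A'/A^2=1$ for $m=1$.

Let $\mu$ be the probability measure with density $s^{m-1}/(ZA(s))$. A superscript $(i)$ means that $\lambda_i$ is omitted. Define
\[
x_i=\int\frac{s\lambda_i}{1+s\lambda_i}\dif\mu(s),\qquad y_i=\frac{\lambda_i\ee_{m-1}^{(i)}}{\ee_m}=1-\frac{\ee_m^{(i)}}{\ee_m}.
\]
These numbers lie in $(0,1)$. In the language of survey sampling~\cite{Hajek}, they are the inclusion probabilities of a mixture
of Poisson samples and of a rejective sample of size $m$. We have $\sum_iy_i=m$, and integration by parts gives
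$\sum_ix_i=Z^{-1}\int_0^\infty s^mA'/A^2\dif s=m$. Moreover,
\[
\sum_i\lambda_i(1-x_i)=\int\frac{A'}A\dif\mu,\qquad\sum_i\lambda_i(1-y_i)=\frac{(m+1)\ee_{m+1}}{\ee_m}.
\]
So \eqref{eq:wm} becomes
\begin{equation}\label{eq:cov}
w_m=m\,\ee_mZ\sum_i\lambda_i(y_i-x_i).
\end{equation}

We compare the odds of $x_i$ and $y_i$. Suppose $\lambda_i>\lambda_k$. The number $x_i/(\lambda_i(1-x_i))$ is the mean of $s$ under
the probability measure proportional to $(1+s\lambda_i)^{-1}\dif\mu$. The likelihood ratio $(1+s\lambda_k)/(1+s\lambda_i)$ is strictly
decreasing in $s$, so
\[
\frac{x_i}{\lambda_i(1-x_i)}<\frac{x_k}{\lambda_k(1-x_k)}.
\]
On the other hand, $y_i/(\lambda_i(1-y_i))=\ee_{m-1}^{(i)}/\ee_m^{(i)}$. Let $E_n$ be the elementary symmetric polynomials with both
$\lambda_i$ and $\lambda_k$ omitted, taken to be zero outside their range. Newton's inequality gives
\[
\ee_{m-1}^{(i)}\ee_m^{(k)}-\ee_{m-1}^{(k)}\ee_m^{(i)}=(\lambda_i-\lambda_k)(E_{m-1}^2-E_mE_{m-2})\geqslant0.
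\]
Thus the odds ratio $\frac{y_i}{1-y_i}\big/\frac{x_i}{1-x_i}$ is a strictly increasing function of $\lambda_i$.

As $\rho$ is not flat, the differences $y_i-x_i$ are not all zero. They sum to zero, and each positive one belongs to a strictly
larger eigenvalue than each negative one. Choose $c$ strictly between these two groups of eigenvalues. Then
$\sum_i\lambda_i(y_i-x_i)=\sum_i(\lambda_i-c)(y_i-x_i)>0$, and \eqref{eq:cov} gives $w_m>0$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:rank}(ii)}

We compare $\rho$ with a flat spectrum whose rank need not be an integer. For real $\nu\geqslant1$ put
\[
A_\nu(s)=(1+s/\nu)^\nu,\qquad J(\nu)=\log\nu-\Psi(\nu+1)+1-\gamma,
\]
where $\Psi$ is the digamma function. At integers, $J(\ell)=\log\ell-H_\ell+1$. The following lemma is proved in
Appendix~\ref{app:scalar}.

\begin{lem}\label{lem:scalar}
The function $x\mapsto J(1/x)$ is convex on $(0,1]$. For $\nu\geqslant1$,
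\begin{equation}\label{eq:realrank}
\int_0^\infty\Big(1-\frac{1+s}{A_\nu(s)}\Big)\frac{\mathrm ds}{s^2}=1-\frac1\nu,\qquad
\int_0^\infty\Big(\frac1{1+s}-\frac1{A_\nu(s)}\Big)\frac{\mathrm ds}{s^2}=J(\nu).
\end{equation}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{th:rank}(ii)]
Flat states give equality, so assume that $\rho$ is not flat. By \eqref{eq:Skmodes} and \eqref{eq:mixture},
$\sS(\rho)-\sQ(\rho)=\sum_\ell w_\ell(H_\ell-1)$. We must therefore show that $\sQ(\rho)<\sum_\ell w_\ell J(\ell)$. Define $\nu\geqslant1$ by
\[
\frac1\nu=\sum_\ell\frac{w_\ell}\ell=1-\phi_1(\rho).
\]
Part (i) and Jensen's inequality give $J(\nu)\leqslant\sum_\ell w_\ell J(\ell)$. It remains to prove that $\sQ(\rho)<J(\nu)$.

With $A$ in place of $A_\nu$, the two integrals in \eqref{eq:realrank} are $\phi_1(\rho)$ and $\sQ(\rho)$, by \eqref{eq:Sk},
\eqref{eq:lawN} and \eqref{eq:phi}. Hence $h(s)=(1/A_\nu(s)-1/A(s))/s^2$ satisfies
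\begin{equation}\label{eq:hint}
\int_0^\infty(1+s)h(s)\dif s=0,\qquad\int_0^\infty h(s)\dif s=\sQ(\rho)-J(\nu).
\end{equation}
The sign of $h$ is that of $\log(A/A_\nu)$. Using $\sum_i\lambda_i=1$, we compute
\[
\frac{\mathrm d}{\mathrm ds}\log\frac{A(s)}{A_\nu(s)}
=\frac s{(1+s/\nu)^2}\sum_i\lambda_i\Big(\frac1\nu-\lambda_i\Big)\frac{1+s/\nu}{1+s\lambda_i}.
\]
The $i$-th summand has derivative $\lambda_i(1/\nu-\lambda_i)^2/(1+s\lambda_i)^2$. Since $\rho$ is not flat, the sum is strictly
increasing. So $\log(A/A_\nu)$, which vanishes at $s=0$, is either strictly monotone or first strictly decreasing and then strictly
increasing. The first identity in \eqref{eq:hint} forces it to change sign. Hence there is $s_0>0$ such that $h<0$ on $(0,s_0)$
and $h>0$ on $(s_0,\infty)$. Both identities together give
\[
(1+s_0)\big(\sQ(\rho)-J(\nu)\big)=\int_0^\infty(s_0-s)h(s)\dif s<0.\qedhere
\]
\end{proof}

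\subsubsection{Proof of Theorem~\ref{th:rank}(iii)}

\begin{proof}
The lists $(w_\ell)$, $(\phi_j)$, $(\sS_k-\sQ)$ and $(q_m)$ determine one another. Suppose that $\rho$ and $\rho'$ have the same
$q_m$. Then they have the same rank $r$. Let $p_s$ and $p_s'$ be the corresponding laws \eqref{eq:lawN} on $\{0,\ldots,r\}$. In their
symmetrized relative entropy the normalizing factors cancel, and $\ee_0=\ee_1=1$ for both states. Therefore
\[
0\leqslant\sum_{m=0}^r\big(p_s(m)-p_s'(m)\big)\log\frac{p_s(m)}{p_s'(m)}=\sum_{m=2}^r\big(p_s(m)-p_s'(m)\big)\log\frac{\ee_m}{\ee_m'}.
\]
By \eqref{eq:qm}, the integral of the right side against $s^{-2}\dif s$ is zero. Thus $p_s=p_s'$ for all $s>0$. Taking $m=0$ gives
$\det(\I+s\rho)=\det(\I+s\rho')$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:linear}}

\begin{proof}
Let $\delta\geqslant0$ be the difference of the two sides of \eqref{eq:logrank}. Each $\sS_k-\sS$ is a linear combination of modes, so
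\eqref{eq:mixture} gives $\sS_k(\rho)=\sum_\ell w_\ell(\rho)\sS_k(u_\ell)-\delta$ for every $k$. Consequently
\[
c_0+\sum_{k=1}^dc_k\sS_k(\rho)=\sum_\ell w_\ell(\rho)\Big(c_0+\sum_{k=1}^dc_k\sS_k(u_\ell)\Big)-\delta\sum_{k=1}^dc_k,
\]
which proves the first assertion. The second follows because the coefficients of $\sF_K-\sF_{K'}$ sum to zero by \eqref{eq:ck}.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:class}}

\begin{proof}
Assume $\Tr M=d$. Then $w(K)=\bbE\,w(M/d)$ is a probability distribution by Theorem~\ref{th:rank}(i). Equations \eqref{eq:theta}
and \eqref{eq:mixture} give
\begin{equation}\label{eq:thetamix}
\theta_j(K)=\sum_\ell w_\ell(K)\frac{d(\ell-j)_+}{\ell(d-j)}=\sum_\ell w_\ell(K)\theta_j(\Pi_\ell).
\end{equation}
Hence $\sF_K=\sum_\ell w_\ell(K)\sP_\ell$, and Theorem~\ref{th:capacity}(i) gives the identity for $\chi_K$. By \eqref{eq:Pl}, the
functions $\sP_\ell-\sQ$ with $\ell\geqslant2$ form a triangular basis of the span of $\phi_1,\ldots,\phi_{d-1}$. So the $\sP_\ell$ are affinely independent
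and have the same affine hull as the $\sS_k$. Testing on pure-state ensembles now gives uniqueness. Any distribution $w$ is realized
by choosing $\ell$ with probability $w_\ell$ and applying $\Pi_\ell$. This proves (i).

For (ii), apply \eqref{eq:logrank} to the state $M/d$ and take expectations. Equality holds exactly when $M/d$ is almost surely flat.
\end{proof}

\subsection{Proofs of the applications}

\subsubsection{Proof of Theorem~\ref{th:purify}}

\begin{proof}
Let $K^{(1)},K^{(2)},\ldots$ be independent copies of $K$. Put $X_0=\rho$ and $X_n=K^{(n)}X_{n-1}K^{(n)\dagger}$. If $f$ is
homogeneous of degree one, then $\Born{f(\rho_n)}=\bbE f(X_n)$. Theorem~\ref{th:modes} therefore gives
\begin{equation}\label{eq:modedecay}
\Born{\phi_j(\rho_n)}=\phi_j(\rho)\theta_j^n.
\end{equation}

\emph{The bounds for finite $n$.} The identity and the lower bound in \eqref{eq:sandwich} follow from \eqref{eq:Skmodes} and
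$\sQ\geqslant0$. Since $b_j$ is the second difference of $j\log j$, we have $\sum_{j\geqslant1}b_j(\ell-j)_+=\ell\log\ell$. By
\eqref{eq:mixture}, inequality \eqref{eq:logrank} says that $\sS\leqslant\sum_jb_j\phi_j$ on states, which gives the upper bound. The
expansion $jb_j=\sum_{i\geqslant1}j^{2-2i}/(i(2i-1))$ shows that $1\leqslant jb_j\leqslant b_1=2\log2$. Telescoping gives
$\sum_{j\geqslant1}(b_j-1/j)=1-\gamma$. Finally, $\phi_j(\rho)$ and $\theta_j$ lie in $[0,1]$ by \eqref{eq:mixture} and
\eqref{eq:thetamix}. This proves both comparisons of the bounds.

\emph{Reduction to states away from the pure ones.} Suppose the largest eigenvalue of a state is $1-\varepsilon$, with
$0<\varepsilon<\frac12$. In the trials that define $N_t$, the other eigenvalues produce a success with probability at least
$\varepsilon/(t+\varepsilon)$. Hence
\[
\phi_1\geqslant\int_0^\infty\frac{1-\varepsilon}{t+1-\varepsilon}\,\frac\varepsilon{t+\varepsilon}\dif t
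=\frac{\varepsilon(1-\varepsilon)}{1-2\varepsilon}\log\frac{1-\varepsilon}\varepsilon,
\qquad\phi_1\leqslant\sS\leqslant\eta(\varepsilon)+\eta(1-\varepsilon)+\varepsilon\log d.
\]
So $\sS/\phi_1\to1$ as $\varepsilon\to0$. For $Y\geqslant0$ with $\Delta_2(Y)>0$, define
\[
\zeta(Y)=\log\frac{\Delta_2(Y)}{\Delta_1(Y)^2},\qquad
g(Y)=\pi_1(Y)e^{-|\zeta(Y)|}=\min\Big\{\Delta_1(Y),\frac{\Delta_2(Y)^2}{\Delta_1(Y)^3}\Big\},
\]
where $\pi_1=\Delta_2/\Delta_1$. Set $g=\pi_1=0$ when $\Delta_2=0$. The function $f(X)=\int g(U^\dagger XU)\dif U$ is continuous,
homogeneous of degree one, and positive on every mixed state. By compactness, for each $\delta>0$ there is $C_\delta$ such that
\begin{equation}\label{eq:dominate}
0\leqslant\sS-\phi_1\leqslant\delta\phi_1+C_\delta f\qquad\text{on }\rD(\bbC^d).
\end{equation}
In view of \eqref{eq:modedecay}, it suffices to show that $\bbE f(X_n)=o(\phi_1(\rho)\theta_1^n)$, uniformly over mixed $\rho$.

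\emph{A random walk of pivots.} Assume that $K$ is not all-or-nothing. Then $M$ has rank at least two with positive
probability, so $\theta_1>0$. Let $Y_n$ be $X_n$ conjugated by an independent Haar unitary, so that $\bbE f(X_n)=\bbE g(Y_n)$. Take $M$
independent of $Y_{n-1}$. The matrices $Y_n$ and $M^{1/2}Y_{n-1}M^{1/2}$ have conjugation-invariant laws, and their spectra have the same law by
\eqref{eq:twirl}. They therefore have the same law. Write $M^{1/2}=WR$ with $W$ unitary and $R$ upper triangular, and absorb $W$ into
$Y_{n-1}$. By \eqref{eq:triangular}, the pair $(\Delta_1,\Delta_2)$ of $Y_n$ is distributed as the coordinatewise product of the
pairs of $Y_0$ and of $n$ independent copies of $M$.

For $j=1$, Lemma~\ref{lem:pivot} extends to singular $X\neq0$ by dominated convergence. Indeed, $\pi_1(Y)\leqslant\|Y\|$, and
$\Delta_1(U^\dagger XU)>0$ for almost every $U$. Thus $\bbE\,\pi_1(Y_0)=\phi_1(\rho)/(d-1)$ and $\bbE\,\pi_1(M)=\theta_1$. Weighting each of the
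independent factors by its $\pi_1$, we obtain
\begin{equation}\label{eq:walk}
\bbE f(X_n)\leqslant\frac{\phi_1(\rho)\theta_1^n}{d-1}\,\sup_{z\in\bbR}\bbE\,e^{-|z+\zeta_1+\cdots+\zeta_n|},
\end{equation}
where the $\zeta_i$ are independent and have the law of $\zeta(M)$ under the density $\pi_1(M)/\theta_1$.

This law is not a point mass. Suppose it were concentrated at $c$. By isotropy, Fubini's theorem and continuity, almost every $M$
of rank at least two would satisfy $\Delta_2(U^\dagger MU)=e^c\Delta_1(U^\dagger MU)^2$ for all $U$. Exchanging the first two columns
of $U$ does not change the left side. So $v^\dagger Mv=y^\dagger My$ for every orthonormal pair $v,y$, and $M$ is scalar. This would make
$K$ all-or-nothing.

For sums of independent copies of a nonconstant real variable, the largest probability of an interval of fixed length tends to
zero~\cite[Chapter III]{Petrov}. Hence the supremum in \eqref{eq:walk} tends to zero. It does not depend on $\rho$, and
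\eqref{eq:asymp} follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:page}}

\begin{proof}
All quantities depend only on nonzero eigenvalues, so we may take $\rho$ and $\sigma$ diagonal on the same space $\bbC^d$. Let $G$ be a
$d\times d$ matrix of independent standard complex Gaussians. A Gaussian vector with covariance $\rho\otimes\sigma$ has coefficient
matrix $\sigma^{1/2}G\rho^{1/2}$. Its squared Schmidt coefficients are the eigenvalues of $W=K\rho K^\dagger$, where
$K=\sigma^{1/2}G$. This $K$ is an isotropic detector, and Scrooge averages of spectral functions of $\psi_A$ are Born averages for its
residual state.

The detector $G^\dagger/\sqrt d$ is isotropic as well. Its multipliers are $\bbE\,\pi_j(GG^\dagger)/d=(d-j)/d$, because
$\pi_j(GG^\dagger)$ is the squared distance of a standard Gaussian vector from the span of $j$ independent ones. By \eqref{eq:eigen},
$\bbE\,\phi_j(G^\dagger\sigma G)=(d-j)\phi_j(\sigma)$, that is, $\theta_j(K)=\phi_j(\sigma)$. A second use of \eqref{eq:eigen} gives
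\begin{equation}\label{eq:scrmodes}
\bbE_{\mathrm{Scr}}\,\phi_j(\psi_A)=\phi_j(\rho)\phi_j(\sigma).
\end{equation}

By the scaling rule, $\bbE_{\mathrm{Scr}}\,\sQ(\psi_A)=\bbE\,\sQ(W)-\bbE\,\eta(\Tr W)$. The Gaussian form of \eqref{eq:Q} gives
$\bbE\,\eta(\Tr W)=\sQ(\rho\otimes\sigma)-(1-\gamma)$. For a standard Gaussian vector $g$ independent of $G$, the number $g^\dagger Wg$ has
the law of $(g^\dagger\sigma g)(y^\dagger\rho y)$, where $y$ is another independent standard Gaussian vector. Both factors have mean one. Using
\eqref{eq:Q} again, we get $\bbE\,\sQ(W)=\sQ(\rho)+\sQ(\sigma)-(1-\gamma)$. This proves \eqref{eq:pageQ}. Adding
\eqref{eq:scrmodes} with the weights $1/j$ of \eqref{eq:Skmodes} proves \eqref{eq:pageS}.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The Nichols--Wootters family was defined by an algebraic analogy, but its affine hull has an intrinsic description. It is the smallest
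affine space that contains the capacity function of every isotropic efficient measurement. Subentropy is the part of the Holevo
information that all such measurements leave intact. The remainder splits into $d-1$ modes, each damped by its own factor, and the
curve $\cR_\alpha$ records this damping under continuous observation.

We leave three problems open. First, Corollary~\ref{cor:linear} does not cover inequalities with $c_1+\cdots+c_d>0$. These require
sharp lower bounds for $\sQ$ in terms of the rank distribution. Second, the Born average of $\sQ(\rho_n)$ alone is only bounded
by Theorem~\ref{th:purify}; evaluating it would give the average entropy exactly at all times. Third, our proof of the Page formula
uses the product structure of the mean state, and we do not know its analogue for a correlated state.

\appendix

\section{The coding argument}\label{app:coding}

We prove Theorem~\ref{th:capacity}(ii), following the plan of~\cite[Section 5.7]{ZZM}. Assume $\Tr M=d$, so that all matrices
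below are bounded. For independent copies $K_1,\ldots,K_n$ of $K$, put $\mathbf K=K_1\otimes\cdots\otimes K_n$ and
$\mathfrak h(\omega)=\bbE\,\sS(\mathbf K\omega\mathbf K^\dagger)$. We use the divergence
$\sB_+(X\|Y)=\Tr X(\log X-\log Y)-\Tr(X-Y)$, which is nonnegative and does not increase under measurements.

\paragraph{Bounds on the output entropy.}
Every $n$-site state $\omega$ with marginals $\omega_i$ satisfies
\begin{equation}\label{eq:block}
nh_K\leqslant\mathfrak h(\omega)\leqslant nh_K+\sum_{i=1}^n\sF_K(\omega_i).
\end{equation}
For the lower bound, concavity of $\eta$ gives $\bbE\,\eta(\Tr M\tau)\geqslant h_K$ for every one-site state $\tau$. Let
$p_i=\Tr[(M_1\otimes\cdots\otimes M_i\otimes\I)\omega]$, so that $p_0=1$ and $\bbE p_i=1$. Given $M_1,\ldots,M_{i-1}$, we have
$p_i=p_{i-1}\Tr M_i\tau$ for some state $\tau$. Hence $\bbE\,\eta(p_i)\geqslant\bbE\,\eta(p_{i-1})+h_K$. Since
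$\sS(X)\geqslant\eta(\Tr X)$, we get $\mathfrak h(\omega)\geqslant\bbE\,\eta(p_n)\geqslant nh_K$.

For the upper bound, put $X=\mathbf K\omega\mathbf K^\dagger$, $X_i=K_i\omega_iK_i^\dagger$ and $Y=\bigotimes_iX_i$. There is a constant $c$ with
$\omega\leqslant c\bigotimes_i\omega_i$. Thus $X\leqslant cY$, and each $\Tr X\log X_i$ is bounded, the logarithm being taken on the support of $X_i$.
Averaging first over the other sites gives $-\bbE\Tr X\log X_i=\bbE\,\sS(X_i)$. Also $\bbE\Tr X=\bbE\Tr Y=1$. The inequality
$\bbE\,\sB_+(X\|Y)\geqslant0$ therefore reads $\mathfrak h(\omega)\leqslant\sum_i\bbE\,\sS(X_i)$, and \eqref{eq:output} completes the proof of
\eqref{eq:block}.

\paragraph{Converse.}
Consider a code with codewords $\omega^1,\ldots,\omega^N$, their mean $\bar\omega$, and average error $\epsilon$. Apply the monotonicity
of $\sB_+$ to the decoder for each fixed outcome, and then the log-sum inequality to the average over outcomes. The mutual
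information between the message and its estimate is then at most
\[
\frac1N\sum_a\bbE\,\sB_+(\mathbf K\omega^a\mathbf K^\dagger\|\mathbf K\bar\omega\mathbf K^\dagger)
=\mathfrak h(\bar\omega)-\frac1N\sum_a\mathfrak h(\omega^a)\leqslant\sum_{i=1}^n\sF_K(\bar\omega_i)\leqslant n\sF_K(\tau_n).
\]
We used \eqref{eq:block} and the concavity of $\sF_K$. Fano's inequality gives $(1-\epsilon)\log N\leqslant n\sF_K(\tau_n)+\log2$. By
continuity, $C_\rho(K)\leqslant\sF_K(\rho)$.

\paragraph{Achievability.}
Rate zero is attained by the single codeword $\rho^{\otimes n}$, so let $0<R<\sF_K(\rho)$. Take the spectral ensemble
$\{p_a,\rho_a\}$ of $\rho$. Partition the compact set $\{K:\Tr K^\dagger K=d\}$ into finitely many measurable cells $E$, and let the receiver
keep only the cell and the residual state. This is a finite-dimensional channel. With
$X_{a,E}=\bbE[K\rho_aK^\dagger\mid K\in E]$, its Holevo information on the ensemble is
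\[
\sum_E\Pr\{K\in E\}\Big[\sS\Big(\sum_ap_aX_{a,E}\Big)-\sum_ap_a\sS(X_{a,E})\Big].
\]
By uniform continuity this tends to $\chi_K=\sF_K(\rho)$ as the cells shrink. Fix a partition for which it exceeds $R$. The
Holevo--Schumacher--Westmoreland theorem~\cite{Holevo,SW} states that random codebooks of rate $R$, with letters drawn independently
from $(p_a)$, have expected average error tending to zero. For these codebooks the expectation of $\|\tau_n-\rho\|_1$ also tends to
zero, by the law of large numbers. Some sequence of codebooks therefore makes the sum of the two quantities tend to zero. Hence
$C_\rho(K)\geqslant\sF_K(\rho)$.\qed

\section{Flat spectra of real rank}\label{app:scalar}

We prove Lemma~\ref{lem:scalar}. The first integrand in \eqref{eq:realrank} is the derivative of $((1+s/\nu)^{1-\nu}-1)/s$. This
function tends to $0$ at infinity and to $1/\nu-1$ at zero.

For the second integral, start from
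\[
y\log y=\int_0^\infty\big(e^{-sy}-1+y(1-e^{-s})\big)\frac{\mathrm ds}{s^2},\qquad y\geqslant0.
\]
Both sides have second derivative $1/y$ and vanish at $0$ and $1$. For fixed $y$ the integrand has constant sign, so Fubini's theorem
applies when we average over $y=G/\nu$, with $G$ a Gamma$(\nu)$ variable. The result is
\[
\Psi(\nu+1)-\log\nu=\int_0^\infty\Big(\frac1{A_\nu(s)}-e^{-s}\Big)\frac{\mathrm ds}{s^2}.
\]
Subtracting this from its case $\nu=1$, where $\Psi(2)=1-\gamma$, gives the second formula in \eqref{eq:realrank}.

The convexity rests on a known property of the digamma function~\cite{Alzer}, whose short proof we recall. Binet's formula is
$\log\nu-\Psi(\nu)=\int_0^\infty e^{-\nu t}\beta(t)\dif t$, where $\beta(t)=(1-e^{-t})^{-1}-t^{-1}$. We have $\beta(0+)=\frac12$ and
$\beta'(t)=t^{-2}-(2\sinh\frac t2)^{-2}>0$. Integration by parts gives
\[
\Lambda(\nu):=\nu J(\nu)=(1-\gamma)\nu-\frac12+\int_0^\infty e^{-\nu t}\beta'(t)\dif t,
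\]
which is convex. Hence $J(1/x)=x\Lambda(1/x)$ has second derivative $x^{-3}\Lambda''(1/x)\geqslant0$.\qed

\end{document}
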